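\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\ep}{\varepsilon}
\newcommand{\gf}{\overline{\gamma}}

\title{Optimal Relative Throughput under Adversarial Errors\\ and Poisson Arrivals: Exact for Two Packet Lengths,\\ within $1+\ep$ for Any Finite Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online packet scheduling over a link whose errors are chosen by an adaptive adversary and reported instantaneously, in the model of Fern\'andez Anta et al. The best relative throughput is known for worst-case arrivals. The known bounds specific to Poisson arrivals cover only two packet lengths, and they can be a factor of two apart. We determine the optimum exactly for two lengths and all positive rates. It is attained by an algorithm that does not know the rates and is also optimal in the worst case. For any finite set of lengths and any $\ep>0$, we give a deterministic algorithm that does not know the rates and, at every positive rate vector, comes within a factor $1+\ep$ of every online algorithm, including randomized ones that know the rates. This algorithm solves a finite but very large game. We also obtain a closed form for sufficiently separated lengths, when the total load is at most one and each longer length carries no more load than all shorter ones together. For adversarial arrivals, we refine the known optimal guarantee in terms of the share of shortest packets.
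\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender on an unreliable link must choose which packet to transmit without knowing when the next error will strike. A long packet risks a long wasted transmission. A short packet is safer, but once sent it is no longer available for a later period of frequent errors. Fern\'andez Anta, Georgiou, Kowalski, Widmer and Zavou~\cite{FGKWZ} measured this trade-off by the \emph{relative throughput}, the long-run ratio between the traffic delivered online and the offline optimum. They considered two packet lengths, under both adversarial and Poisson arrivals.

The worst case over adversarial arrivals has since been settled for any finite set of lengths~\cite{JKL}. However, a jammer who controls the link need not control the traffic, and the stochastic problem has remained open. For example, take lengths $1$ and $2$ and light traffic consisting mostly of short packets. The bounds of~\cite{FGKWZ} then say only that the optimum lies between $1/2$ and $1$.

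\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Arrivals & Setting & Earlier work & This paper\\ \hline\hline
Adversarial & any $k$ lengths & $W$, tight in the worst case & at least $\min\{\kappa,\max\{\alpha,W\}\}$\\ \hline\hline
Poisson & two lengths & gap of a factor up to $2$ & exact value (\ref{eq:two})\\ \hline
Poisson & as in Corollary~\ref{c:sep}(a) & at least $W$ & exact value $\min\{\kappa,\mu\}$\\ \hline
Poisson & any $k$ lengths & at least $W$ & within $1+\ep$ of optimal\\ \hline
\end{tabular}
\caption{Relative throughput with instantaneous feedback. The constants $\kappa$ and $W$ depend on the lengths (Section~\ref{s:model}), $\alpha$ is the share of shortest packets (Section~\ref{s:batch}), and $\mu$ depends on the loads (Section~\ref{s:ramp}).}
\label{tab}
\end{table}

\paragraph{Contributions.}
Let the lengths be $1=\ell_1<\dots<\ell_k$. Let $a_i>0$ be the \emph{load} of length $\ell_i$, that is, its arrival rate times $\ell_i$. We write $T^*(a)$ for the best relative throughput of an online algorithm under Poisson arrivals with these loads. Table~\ref{tab} lists the results.

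\smallskip\noindent\emph{Two packet lengths:}
With $\gamma=\ell_2$ and $\gf=\lfloor\gamma\rfloor$, we prove (Theorem~\ref{t:two}) that
\begin{equation}\label{eq:two}
T^*(a)=\min\left\{\frac{\gf}{\gamma},\ \max\left\{a_1,\ \frac{a_1}{a_1+a_2},\ \frac{\gf}{\gamma+\gf}\right\}\right\}.
\end{equation}
The term $a_1/(a_1+a_2)$ is absent from the bounds of~\cite{FGKWZ}. The value is attained by a simple algorithm, SL-Batch, that does not know the loads.

\smallskip\noindent\emph{Any number of packet lengths:}
Our main result (Theorem~\ref{t:main}) is an algorithm, Window, that is given only the lengths and $\ep$ and achieves $T^*(a)/(1+\ep)$ for every $a$. For rational data, $T^*(a)$ can also be computed to any accuracy. The proof constructs a finite game whose strategies translate both into algorithms and into adversaries. The game is very large, and we make no claim of computational efficiency.

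\smallskip\noindent\emph{Separated lengths:}
Let $S_j=a_1+\dots+a_j$ and $\mu=\min_{j<k}S_j/S_{j+1}$. Suppose that $S_k\le1$, $\mu\ge1/2$, and $\ell_{j+1}/\ell_j\ge4/(1-\mu)^2$ for $2\le j<k$. Then $T^*(a)$ is the smaller of $\mu$ and $\min_i\lfloor\ell_i\rfloor/\ell_i$, and a simple algorithm attains it (Corollary~\ref{c:sep}).

\smallskip\noindent\emph{Bounds for adversarial arrivals:}
The worst-case value $W$ of~\cite{FGKWZ,JKL} cannot be raised, but it can be refined. For any finite set of lengths, SL-Batch achieves $W$ on every arrival pattern, and strictly more whenever the share $\alpha$ of shortest packets exceeds $W$ (Theorem~\ref{t:batch}). The dependence on $\alpha$ is optimal for two lengths and for divisible lengths.

\smallskip\noindent\emph{A note on randomization:}
Our algorithms are deterministic and work conserving. Our upper bounds also cover algorithms that randomize, idle and know the loads. As in~\cite{FGKWZ}, the adversary is adaptive.

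\paragraph{Related work.}
For two lengths, it was shown in~\cite{FGKWZ} that the optimum under adversarial arrivals is $\gf/(\gamma+\gf)$. For Poisson arrivals, that paper gives the upper bound $\gf/\gamma$ and, when short packets are less frequent than long ones, the upper bound $\max\{a_1,\gf/(\gamma+\gf)\}$. Its algorithm CSL-Preamble needs to know $a_1$. It achieves $\gf/(\gamma+\gf)$ if $a_1\le\gf/(2\gamma)$, and $\min\{a_1,\gf/\gamma\}$ otherwise. The adversaries of our Section~\ref{s:ub} extend those of~\cite{FGKWZ}.

Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} found the adversarial optimum for $k$ lengths. SL-Batch is a work-conserving variant of their algorithm MGreedy; what is new is the bound in terms of $\alpha$. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} studied adversarial arrivals with speedup (see also~\cite{KWZ}). We use their decomposition of an execution by critical times, and our algorithm Ramp is a more cautious form of the main rule of their PrudentGreedy. We know of no earlier analysis of stochastic arrivals with more than two lengths in this model.

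Approximation schemes for the optimal competitive ratio were introduced by G\"unther, Maurer, Megow and Wiese~\cite{GMMW}. From them we take the ideas of a geometric time grid and of forgetting old history. Finite games are used for other scheduling problems in~\cite{CYZ,CPKS}. In our setting packets have bounded length, so the adversary reacts an unbounded number of times within one step of the grid. Moreover, the optimum may be negligible compared with the elapsed time. Section~\ref{s:gen} deals with both difficulties.

\section{Model}\label{s:model}

\paragraph{Network setting.}
There are $k\ge2$ lengths $1=\ell_1<\dots<\ell_k$. A packet of \emph{class} $i$ takes time $\ell_i$ to transmit. It is \emph{pending} from its arrival until its delivery. The \emph{work} in a set of packets is their total length. An algorithm is \emph{work conserving} if it never idles while a packet is pending. Define
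\[
\kappa=\min_i\frac{\lfloor\ell_i\rfloor}{\ell_i},\qquad
\kappa_*=\min_{h\le i}\frac{\lfloor\ell_i/\ell_h\rfloor}{\ell_i/\ell_h},\qquad
W=\frac{\kappa_*}{1+\kappa_*}.
\]
The lengths are \emph{divisible} if $\kappa_*=1$. If some packets of classes at least $h$ have work $y\le x$, then superadditivity of the floor gives
\begin{equation}\label{eq:floor}
\lfloor x/\ell_h\rfloor\ell_h\ge\kappa_*y,\qquad\text{and}\qquad\lfloor x\rfloor\ge\kappa y.
\end{equation}

\paragraph{Arrival models.}
Let $A_i(t)<\infty$ be the class-$i$ work arriving strictly before time $t$. An adversarial arrival pattern is arbitrary. A pattern \emph{has loads} $a$ if $A_i(t)/t\to a_i$ for all $i$; loads are always assumed positive. In the stochastic model the classes arrive as independent Poisson processes with rates $a_i/\ell_i$, so the pattern has loads $a$ almost surely.

\paragraph{Errors and the adversary.}
Errors are time points, finitely many in each bounded interval, and we count time $0$ as one. A transmission during $[s,s+\ell]$ succeeds if $(s,s+\ell)$ contains no error. Otherwise it stops at the first such error, and the sender may start afresh at once. The sender does not abort transmissions on its own. The adversary sees the execution so far, but no future arrivals or random bits. A \emph{phase} is the interval between consecutive errors. The adversary \emph{blocks} the link by making phases of length at most $1/2$.

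\paragraph{Efficiency metric.}
Let $L_{\Alg}(t)$ be the work delivered by $\Alg$ by time $t$. Let $L_{\OPT}(t)$ be the most that any schedule can deliver by time $t$ with the same arrivals and errors. Put $T_{\Alg}(t)=L_{\Alg}(t)/L_{\OPT}(t)$, with $0/0=1$. As in~\cite{FGKWZ}, only executions with $L_{\OPT}(t)\to\infty$ are allowed. For Poisson arrivals,
\[
T^*(a)=\sup_{\Alg}\ \inf_{\text{adversary}}\ \liminf_{t\to\infty}\ \E[T_{\Alg}(t)],
\]
where $\Alg$ ranges over all online algorithms. The definition in~\cite{FGKWZ} uses a limit, which need not exist. Our bounds on $T^*$ hold equally with $\limsup$ (see Lemma~\ref{l:freeze}). We prove lower bounds for individual executions, and they pass to expectations by Fatou's lemma. A term $O(1)$ is bounded in $t$, but may depend on the parameters and on the execution.

\section{Adversarial Arrivals}

\subsection{Upper Bounds}\label{s:ub}

We prove upper bounds that hold on \emph{every} pattern with given loads, so that they serve both arrival models. The adversary \emph{can force $v$ at loads $a$} if it has a rule for placing errors, which may be started after any finite history, with the following property. For every online algorithm, every value of its random bits and every pattern with loads $a$, we have $L_{\OPT}(t)\to\infty$, and the lower limit of $T_{\Alg}(t)$ along the error times is at most $v$. Below, $\OFF$ is an offline schedule that sends nothing before the rule starts.

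\begin{theorem}\label{t:cap}
The adversary can force $\kappa$ at all loads.
\end{theorem}
\begin{proof}
Let $\kappa=m/\ell_i$ with $m=\lfloor\ell_i\rfloor$. The adversary repeatedly blocks the link until $\OFF$ has $m$ packets of class $1$ and one of class $i$ pending, and then plays the following phase.

Suppose that, at time $s$ into the phase, $\Alg$ starts a packet of length $\ell>1$ with $s+\ell\le\ell_i$. Then the phase ends at time $n=\lfloor s\rfloor+1$. Note that $n<s+\ell$ and $n\le m$. Thus $\Alg$ delivers at most $n-1$ unit packets while $\OFF$ delivers $n$, and $(n-1)/n<m/(m+1)<\kappa$.

If this does not happen, the phase ends at time $\ell_i$. Then $\OFF$ delivers a class-$i$ packet, and $\Alg$ delivers only unit packets, at most $m$ of them. Hence $L_{\Alg}\le\kappa L_{\OFF}+O(1)$ and $L_{\OFF}\to\infty$.
\end{proof}

For the second bound fix $j<k$. Call classes $1,\dots,j$ \emph{short} and class $j+1$ \emph{long}. Recall that $S_j=a_1+\dots+a_j$. Let $g_j$ be the largest sum of short lengths, with repetitions, that is at most $\ell_{j+1}$. Each phase has the first of the following types that applies at its start.
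\begin{enumerate}\itemsep0pt
\item $\OFF$ has a long packet pending, and $\Alg$ does not start a packet of class above $j$ at this instant. Then $\OFF$ sends the long packet, and an error follows.
\item $\OFF$ has a short packet pending. Then $\OFF$ sends it, and an error follows.
\item Otherwise an error follows after time $1/2$.
\end{enumerate}

\begin{theorem}\label{t:level}
For each $j<k$, the adversary can force
$\max\bigl\{S_j,\ S_j/S_{j+1},\ g_j/(g_j+\ell_{j+1})\bigr\}$ at loads $a$.
\end{theorem}
\begin{proof}
In these phases $\Alg$ delivers only short packets, so $L_{\Alg}(t)\le S_jt+o(t)$. If there are finitely many phases of type 3, then $L_{\OFF}(t)\ge t-O(1)$, and the ratio is at most $S_j+o(1)$.

Otherwise let $t\to\infty$ along the starts of phases of type 3. By time $t$, $\OFF$ has delivered all short packets that have arrived. Let $s\le t$ be the last start of a phase at which $\OFF$ had no long packet pending, or the start of the rule if there is none. By time $s$, $\OFF$ has delivered long work at least
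\[
a_{j+1}s-o(t)\ge(a_{j+1}/S_j)L_{\Alg}(s)-o(t).
\]
In a phase starting in $(s,t)$, either $\Alg$ delivers nothing, or it delivers at most $g_j$ while $\OFF$ delivers a long packet. With $c=\min\{a_{j+1}/S_j,\ \ell_{j+1}/g_j\}$ we obtain
\[
L_{\OFF}(t)\ge S_jt+cL_{\Alg}(t)-o(t).
\]
As $L_{\Alg}(t)\le S_jt+o(t)$, the ratio is at most $1/(1+c)+o(1)$. Finally, $1/(1+c)$ is the larger of the last two terms in the statement.
\end{proof}

\subsection{Lower Bound and Algorithm SL-Batch}\label{s:batch}

For an arbitrary arrival pattern, define the \emph{share of shortest packets} by
\[
\alpha=\liminf_{t\to\infty}\frac{A_1(t)}{\min\{t,\ \sum_iA_i(t)\}}.
\]

\paragraph{Algorithm description:}
Let $M=\ell_k$ if $\kappa_*=1$, and $M=\ell_k/(1-\kappa_*)$ otherwise. Put $n_i=\lceil M/\ell_i\rceil$. The algorithm selects the smallest class $i$ with at least $n_i$ pending packets and sends a \emph{batch} of $n_i$ of them. If no class qualifies, it sends any one pending packet. It selects again when this is finished or an error occurs.

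\paragraph{Algorithm analysis:}
Fix a time $t$ and a schedule that is optimal for $t$. Following~\cite{BJSV}, set $t_0=t$, $t_{k+1}=0$ and, with $\sup\emptyset=0$,
\[
t_i=\sup\{s\le t_{i-1}:\text{the algorithm has fewer than $n_i$ class-$i$ packets pending at }s\}
\]
for $1\le i\le k$. Let $I_j=(t_{j+1},t_j]$ for $0\le j\le k$. For any algorithm and any thresholds $n_i\ge1$:
\begin{itemize}\itemsep0pt
\item[(C1)] the class-$i$ work delivered by time $t_i$ is at least $A_i(t_i)-n_i\ell_i$;
\item[(C2)] for $j<k$, at least $n_{j+1}$ packets of class $j+1$ are pending throughout $I_j$.
\end{itemize}
Errors cut $I_j$ into \emph{segments}. All but the first begin with an error, and we call them \emph{proper}.

\begin{theorem}\label{t:batch}
For any finite set of lengths and any arrival and error patterns, SL-Batch satisfies
\[
\liminf_{t\to\infty}T_{\Alg}(t)\ge\min\{\kappa,\max\{\alpha,W\}\}.
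\]
\end{theorem}
\begin{proof}
Let $L(I)$ and $L^*(I)$ be the work delivered during $I$ by the algorithm and by the optimal schedule. In the first segment of $I_j$, $j<k$, the algorithm never idles, so it delivers at most $2\ell_k$ less than the optimal schedule. In a proper segment of $I_0$ it sends unit packets back to back. By (\ref{eq:floor}),
\begin{equation}\label{eq:I0}
L(I_0)\ge\kappa L^*(I_0)-O(1).
\end{equation}

Consider a proper segment of $I_j$, $1\le j<k$, of length $x$. Let $y$ be the work of classes above $j$ that the optimal schedule delivers in it. We claim that the algorithm delivers at least $\kappa_*y$. By (C2), it sends batches of classes at most $j+1$ back to back.
\begin{itemize}\itemsep0pt
\item If $\kappa_*=1$, each batch has length $\ell_k$, so a packet is completed at each multiple of $\ell_{j+1}$ up to $x$. The number $y$ is such a multiple.
\item If $\kappa_*<1$ and $x<M$, the first batch covers the segment, and (\ref{eq:floor}) applies.
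\item If $\kappa_*<1$ and $x\ge M$, the algorithm delivers at least $x-\ell_k\ge\kappa_*x$.
\end{itemize}

Let $J=(0,t_1]$. A class-$i$ packet delivered during $J$ is delivered either by time $t_i$ or in some $I_j$ with $1\le j<i$. By the claim and (C1),
\[
L^*(J)\le\sum_iA_i(t_i)+L(J)/\kappa_*+O(1)\le L(J)/W+O(1).
\]
Also $L^*(J)\le\min\{t_1,\sum_iA_i(t_1)\}$. So for each fixed $0<\alpha'<\alpha$,
\[
\alpha'L^*(J)\le A_1(t_1)+O(1)\le L(J)+O(1).
\]
Adding (\ref{eq:I0}) to the better of these two bounds proves the theorem.
\end{proof}

The bound is optimal for every $\alpha>0$ whenever $\kappa=\kappa_*$, in particular for two lengths and for divisible lengths. To see this, inject only class $1$, with load $\alpha$, and a class $i\ge2$ attaining $\kappa$, with load $1$. Then apply Theorems~\ref{t:cap} and~\ref{t:level} to these two lengths.

\section{Stochastic Arrivals}

\subsection{Upper Bounds and the Value for Two Lengths}

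The times at which a forced ratio is reached are random. To bound the expectation, the adversary keeps the ratio frozen at a low value most of the time.

\begin{lemma}\label{l:freeze}
If the adversary can force $v$ at loads $a$, then $T^*(a)\le v$. This remains true if $T^*$ is defined with $\limsup$.
\end{lemma}
\begin{proof}
Fix $\Alg$ and an integer $m\ge2$. From the first arrival time the adversary derives a uniform $R\in\{0,\dots,m-1\}$. We choose deterministic epochs $[s_n,s_{n+1})$. Epoch $n$ is \emph{active} if $R$ is known at time $s_n$ and $n\equiv R\pmod m$.

In an active epoch the adversary first leaves the link error-free for time $\ell_k$, which ensures $L_{\OPT}\to\infty$. It then runs its rule until an error time with $T_{\Alg}\le v+1/m$, unless the end of the epoch cuts the run off. At all other times it blocks the link, so $T_{\Alg}$ does not change. A run that is not cut off ends almost surely. We can therefore choose $s_{n+1}>s_n+\ell_k$ inductively so that a cut-off in epoch $n$ has probability at most $1/m^2$.

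For $t$ in epoch $n>m$, we have $T_{\Alg}(t)\le v+1/m$ unless $n\equiv R$, or $R$ was unknown at time $s_{n-m}$, or one of the preceding $m$ epochs had a cut-off. These events have total probability at most $2/m+o(1)$. Hence $\limsup_t\E[T_{\Alg}(t)]\le v+3/m$.
\end{proof}

\begin{theorem}\label{t:two}
For two lengths and Poisson arrivals with any loads $a_1,a_2>0$, the value $T^*(a)$ is given by (\ref{eq:two}), and SL-Batch attains it.
\end{theorem}
\begin{proof}
Here $\kappa=\gf/\gamma$, $W=\gf/(\gamma+\gf)$ and $g_1=\gf$. Theorems~\ref{t:cap} and~\ref{t:level} with Lemma~\ref{l:freeze} give the upper bound. Almost surely $\alpha=\max\{a_1,a_1/(a_1+a_2)\}$, so Theorem~\ref{t:batch} gives the lower bound.
\end{proof}

For example, if $\gamma=2$ and $a=(0.45,\,0.1)$, then $T^*(a)=9/11$. At these loads CSL-Preamble sends two short packets after an error and then prefers long ones. The adversary can block until both queues are well stocked and then allow a phase of length $3$. Repeating this holds CSL-Preamble to $2/3$. Thus the remark in~\cite[Section 4.2]{FGKWZ} that CSL-Preamble is optimal for integer $\gamma$ does not extend to all loads.

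\subsection{Lower Bound and Algorithm Ramp}\label{s:ramp}

With three or more lengths, the sender can save its shortest packets by moving on to longer ones as a phase goes on.

\paragraph{Algorithm description:}
Ramp has a parameter $r>2$. Whenever the link is free, let $s$ be the time since the last error. Ramp sends a longest pending packet of length at most $s/(r-1)$. If there is none, it sends a shortest pending packet.

\paragraph{Algorithm analysis:}
For $j<k$, let $S_j^+$ be the total load of the lengths below $r^2\ell_{j+1}$. Let $S_k^+=S_k$.

\begin{theorem}\label{t:ramp}
On any pattern with loads $a$ and under any errors, Ramp satisfies
\[
\liminf_{t\to\infty}T_{\Alg}(t)\ge\min\Bigl\{\kappa,\ 1-\frac2r,\ \min_{1\le j<k}\frac{S_j}{S_j^+}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Use the intervals $I_j$ with all $n_i=1$. By (C2), two facts hold in $I_j$ for $j<k$. A packet started when $s<(r-1)\ell_{j+1}$ has length at most $\ell_{j+1}$. A packet started when $s\ge(r-1)\ell_{j+1}$ has class above $j$ and length at most $s/(r-1)$. In particular, successful transmissions of classes above $j$ fill the first segment of $I_j$, up to $O(1)$.

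Take a proper segment of $I_0$ of length $x$. If Ramp starts only unit packets, it delivers $\lfloor x\rfloor$. Otherwise its last packet, started at time $s$ into the segment, has length at most $s/(r-1)$. Then Ramp delivers at least $s\ge(1-1/r)x$. So in $I_0$ it achieves the ratio $\min\{\kappa,1-1/r\}$, up to $O(1)$.

For $j\ge1$, call a packet that the optimal schedule delivers in $I_j$ \emph{large} if $j<k$ and its length is at least $r^2\ell_{j+1}$. Call it \emph{small} otherwise. A proper segment containing a large packet has length $x\ge r^2\ell_{j+1}$. In it, Ramp spends at most $r\ell_{j+1}\le x/r$ time on classes up to $j$, and at most $x/r$ on an unfinished packet. Hence Ramp's work of classes above $j$ in $I_j$ is at least $1-2/r$ times the large work in $I_j$, up to $O(1)$.

Class $i$ is small in $I_j$ exactly when $j\ge j(i)$, for some index $j(i)\ge1$. Since $t_h=\sum_{j\ge h}|I_j|$, the total small work is at most
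\[
\sum_iA_i(t_{j(i)})\le\sum_{j=1}^kS_j^+|I_j|+ke,\qquad\text{where }e=\max_i\sup_{s\le t_1}|A_i(s)-a_is|.
\]
We have not yet counted the class-$i$ work that Ramp delivers by time $t_i$. By (C1), its sum over $i$ is at least $\sum_{j=1}^kS_j|I_j|-ke-O(1)$. Finally, $L_{\Alg}(t)\ge A_1(t_1)-1$ and $a_1>0$, so $e\le\zeta L_{\Alg}(t)+O(1)$ for every fixed $\zeta>0$. Adding the three comparisons and letting $\zeta\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{c:sep}
Suppose that $S_k\le1$, and let $\mu=\min_{1\le j<k}S_j/S_{j+1}$.
\begin{itemize}\itemsep0pt
\item[(a)] If $\mu\ge1/2$ and $\ell_{j+1}/\ell_j\ge4/(1-\mu)^2$ for $2\le j<k$, then $T^*(a)=\min\{\kappa,\mu\}$.
\item[(b)] If $\mu\le1/2$, then $W\le T^*(a)\le1/2$. For divisible lengths this gives $T^*(a)=1/2$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $S_j\le S_j/S_{j+1}$ and $g_j\le\ell_{j+1}$. So Theorems~\ref{t:cap} and~\ref{t:level} with Lemma~\ref{l:freeze} give $T^*(a)\le\min\{\kappa,\max\{\mu,1/2\}\}$. For (a), apply Theorem~\ref{t:ramp} with $r=2/(1-\mu)$, for which $S_j^+=S_{j+1}$. For (b), apply Theorem~\ref{t:batch}.
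\end{proof}

\section{Stochastic Arrivals with Arbitrary Lengths and Loads}\label{s:gen}

Fix $\ep\in(0,1)$ and a positive vector $b$, which will be an estimate of the loads. Put
\[
\theta=\frac{\ep\min\{b_1,1\}}6,\qquad\xi=\frac{\ep\theta}{3(4k+5)},\qquad\beta=(k+1)\xi,\qquad H=\lceil3\ell_k/\xi\rceil.
\]
If $\|a-b\|_\infty<\xi$, then every pattern with loads $a$ satisfies
\begin{equation}\label{eq:close}
|A_i(s)-b_is|\le\xi s+O(1)\qquad\text{for all $i$ and $s$.}
\end{equation}
We define a game with value $V(b)$. We then show that, at such loads, the adversary can force $V(b)$ and an algorithm can achieve $V(b)/(1+\ep)$.

\subsection{A Finite Game}

\paragraph{Plans and outcomes.}
A \emph{bundle} is a vector $z=(m_1\ell_1,\dots,m_k\ell_k)$ with integers $m_i\ge0$. We write $|z|$ for the sum of the coordinates of a vector. Let $D$ be the finite set of values $|z|\in[1,H]$ of bundles. It contains $1,2,\dots,H$.

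An \emph{outcome} is either the symbol $\bot$ or a pair $(z,d)$, where $d\in D$ and $z$ is a bundle with $|z|\le d$. The pair describes an error-free interval of length $d$ in which the sender has time to complete $z$. The symbol $\bot$ describes unusable time. Let $P$ be the number of outcomes.

A \emph{plan} is a sequence of classes of total length at most $H$. Every plan \emph{allows} $\bot$. For each $d\in D$ it also allows $(z,d)$, where $z$ is the bundle of its longest prefix of length at most $d$.

\paragraph{Fluid schedules.}
A \emph{profile} $\omega$ is a piecewise constant labelling of time by outcomes. Let $m_o(\omega,s)$ be the amount of time in $[0,s]$ labelled $o$. Put $K_F(\bot)=K_G(\bot)=\{0\}$ and
\[
K_F(z,d)=\{u:0\le u\le z/d\},\qquad K_G(z,d)=\operatorname{conv}\{y/d:\ y\text{ a bundle},\ |y|\le d\}.
\]
These sets describe the delivery rates of the sender and of the optimum, respectively. Each is convex, is closed under setting a coordinate to zero, and consists of nonnegative vectors with $|u|\le1$.

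Let $\Phi$ stand for $F$ or $G$. A piecewise constant function $u$ is \emph{admissible} if $u(s)\in K_\Phi(\omega(s))$ for all $s$. Write $U(s)=\int_0^su$, and define
\[
\Phi(\omega,t)=\max\{|U(t)|:\ u\text{ admissible},\ U_i(s)\le b_is\text{ for all $i$ and all }s\le t\}.
\]
By convexity, $u$ may be taken constant on each piece of $\omega$, so this is a linear program.

\begin{lemma}\label{l:stab}
(a) If $u$ is admissible for $\omega$ and $U_i(s)\le b_is+\Delta$ for all $i$ and $s\le t$, then $|U(t)|\le\Phi(\omega,t)+k\Delta$.

(b) If $|m_o(\omega,s)-m_o(\omega',s)|\le\Delta$ for all $o$ and $s\le t$, then $|\Phi(\omega,t)-\Phi(\omega',t)|\le(k+1)P\Delta$.
\end{lemma}
\begin{proof}
For (a), set each $u_i$ to zero until $U_i$ reaches $\Delta$.

For (b), let $u$ be optimal for $\omega$. Let $f_o(x)$ be the value of $u$ on label $o$ at the moment when $\omega$ has spent time $x$ on that label, and $0$ if $x\ge m_o(\omega,t)$. Then $U(s)=\sum_o\int_0^{m_o(\omega,s)}f_o$. Replacing $\omega$ by $\omega'$ in this formula gives the integral of a function admissible for $\omega'$. It differs from $U(s)$ by at most $P\Delta$ in $1$-norm, for every $s\le t$. Apply (a), and then exchange the two profiles.
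\end{proof}

\paragraph{The game.}
Let $\eta=\xi/((k+2)P(P+2))$, and let $N$ be the least integer with $(1+\eta)^{-N}\le\eta$. A \emph{position} is a sequence $w=(o_1,\dots,o_N)$ of outcomes. Its profile on $[0,1]$ has label $o_n$ on $[(1+\eta)^{n-1-N},(1+\eta)^{n-N})$, and $\bot$ elsewhere. Let $F(w)$ and $G(w)$ be the two fluid values of this profile at time $1$. The \emph{score} of $w$ is
\[
\min\left\{\kappa,\ \frac{F(w)+\beta}{G(w)-\beta}\right\}\ \text{ if }G(w)>\beta,\qquad\text{and }\kappa\text{ otherwise.}
\]
Play starts at $w_0=(\bot,\dots,\bot)$. In each move the sender picks a plan, and the adversary picks an outcome that the plan allows. This outcome is appended to the position, and $o_1$ is dropped. The adversary wants to visit a position of low score.

Given a target set of positions, give them rank $0$. Inductively, an unranked position gets rank $n+1$ if every plan allows an outcome leading to rank at most $n$. Let $V=V(b)$ be the least score such that $w_0$ gets a rank for the target set $\{\text{score}\le V\}$. It exists and is at most $\kappa$, because $w_0$ has score $\kappa$.

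For the target set $\{\text{score}<V\}$, the position $w_0$ remains unranked. At each unranked position $w$, some plan $\pi(w)$ allows only outcomes leading to unranked positions. If the sender follows $\pi$, every position visited has score at least $V$, and therefore satisfies
\begin{equation}\label{eq:safe}
F(w)\ge VG(w)-2\beta.
\end{equation}

\paragraph{Tracking an execution.}
One move stands for a fixed fraction of all elapsed time. A \emph{tracker} turns the short intervals of an execution into such moves. It is started at a time $s_0$ with position $w_0$, clock $\tau=\max\{s_0,H/\eta\}$, and a counter $c_o=0$ for each outcome $o$. It receives consecutive \emph{pieces} of time, each of length at most $H$ and labelled by an outcome.

On receiving a piece labelled $o$, the tracker adds its length to $c_o$. If now $c_o\ge\eta\tau$, it subtracts $\eta\tau$ from $c_o$, makes the move $o$, and multiplies $\tau$ by $1+\eta$. Since $H\le\eta\tau$, all counters lie in $[0,\eta\tau)$ after every piece. The key property is that \emph{a move always uses the label of the piece just received}. This lets either player carry a strategy over from the game.

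Let $\omega$ be the profile formed by the pieces, with label $\bot$ before $s_0$.

\begin{lemma}\label{l:track}
If a piece ends at time $t$ and leaves the tracker in position $w$, then for $\Phi\in\{F,G\}$,
\[
|\Phi(\omega,t)-t\Phi(w)|\le\xi t+O(1).
\]
The constant depends only on the lengths and on $\xi$.
\end{lemma}
\begin{proof}
Define a profile $\omega'$ as follows. Each move $o$ made by time $t$, with clock $\tau$, labels $[\tau,(1+\eta)\tau)$ by $o$. All other time is labelled $\bot$. Let $e\in[0,H/\eta]$ be the initial clock minus $s_0$. At the end $s$ of any piece, the current clock and counters satisfy
\[
s-\tau=\sum_oc_o-e,\qquad m_o(\omega,s)-m_o(\omega',\tau)=c_o-e\cdot\mathbf 1_{o=\bot}.
\]
Thus $\tau\le s+O(1)$ and $|s-\tau|\le P\eta s+O(1)$. Since $m_o$ is $1$-Lipschitz in time and pieces have length at most $H$,
\[
|m_o(\omega,s)-m_o(\omega',s)|\le(P+1)\eta t+O(1)\qquad\text{for all }s\le t.
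\]
Now let $\tau$ be the final clock. Obtain $\omega''$ from $\omega'$ by relabelling $[0,(1+\eta)^{-N}\tau)$ with $\bot$. This adds at most $\eta t+O(1)$ to the last bound. The profile $\omega''$ is the profile of $w$ stretched by the factor $\tau$, followed by $\bot$. Hence $\Phi(\omega'',t)=\tau\Phi(w)+O(1)$. By Lemma~\ref{l:stab}(b) and $\Phi(w)\le1$, the total error is at most $(k+1)P(P+2)\eta t+P\eta t+O(1)\le\xi t+O(1)$.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{t:game}
If $\|a-b\|_\infty<\xi$, then the adversary can force $V(b)$ at loads $a$. Hence $T^*(a)\le V(b)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:cap} we may assume $V<\kappa$. We use the ranks for the target set $\{\text{score}\le V\}$. The adversary performs an infinite sequence of \emph{attacks}. An attack beginning at time $s$ blocks the link until $s_0=s^2+1$, and starts a new tracker with an error at $s_0$.

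Call an outcome \emph{useful} if it leads from the tracker's current position to one of lower rank. If $\bot$ is useful, the next piece is a phase of length $1/2$ labelled $\bot$. Otherwise the adversary ends the phase at the first elapsed time $d\in D$ with the following property: for some useful $(z,d)$, the bundle delivered by $\Alg$ in this phase is at most $z$ in every coordinate. The phase is then a piece labelled $(z,d)$.

Such a $d$ exists. Otherwise the phase reaches length $H$, and the packets delivered by then form a plan. By the definition of rank, this plan allows a useful outcome $(z,d)$. The packets delivered by time $d$ form a prefix of length at most $d$, so their bundle is at most $z$. The phase would therefore have ended by time $d$.

Each move lowers the rank, and the next move comes after finitely many pieces. So the tracker reaches a position $w$ of rank $0$ at some error time $t\ge s_0$, where the attack ends. Since $V<\kappa$, we have $G(w)>\beta$ and $(F(w)+\beta)/(G(w)-\beta)\le V$. We now bound both schedules, with constants that do not depend on the attack.

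\emph{The algorithm.} Before $s_0$ it delivers at most $s\le\sqrt t$. Spread the work it delivers in each later phase evenly over that phase. The resulting function is $F$-admissible, and $U_i(x)\le A_i(x)+H$ for all $x\le t$. By (\ref{eq:close}) and Lemmas~\ref{l:stab}(a) and~\ref{l:track},
\[
L_{\Alg}(t)\le\sqrt t+F(\omega,t)+k\xi t+O(1)\le(F(w)+\beta)t+\sqrt t+O(1).
\]

\emph{The optimum.} Let $u$ attain $G(\omega,t)$. Its integral over a phase labelled $(z,d)$ is a convex combination $\sum_yp_yy$ of bundles with $|y|\le d$. We round by the standard largest-credit rule (cf.~\cite{Tij}). For each $d$, keep a credit for each such bundle, initially zero. In a phase of length $d$, add $p_y$ to the credit of each $y$, assign to the phase a bundle of largest credit, and subtract $1$ from that credit.

The credits sum to zero and exceed $-1$, so they are bounded. The class-$i$ work assigned up to and including a phase that starts at time $x$ is therefore at most $b_i(x+H)+O(1)\le A_i(x)+\xi t+O(1)$. Omit the first $\xi t+O(1)$ assigned work of each class. All remaining packets have arrived by the start of their phases, so they form a valid schedule. By Lemma~\ref{l:track},
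\[
L_{\OPT}(t)\ge G(\omega,t)-k\xi t-O(1)\ge(G(w)-\beta)t-O(1).
\]

There are finitely many positions. Hence, along the ends of the attacks, $L_{\OPT}\to\infty$ and $T_{\Alg}\le V+o(1)$. Lemma~\ref{l:freeze} gives the bound on $T^*(a)$.
\end{proof}

\subsection{Lower Bound and Algorithm Window}

The error in Lemma~\ref{l:track} is proportional to the elapsed time, which is too much when little has been delivered. In that situation, however, many unit packets are pending, and sending only those achieves the ratio $\kappa\ge V$. The algorithm combines this observation with the strategy $\pi$.

\paragraph{Algorithm description:}
Window works in \emph{rounds}. A round starting at time $s$ ends at the next error, or at the first time from $s+H$ on at which the link is free, whichever comes first. Its length is at most $H+\ell_k$. A round has four steps.
\begin{enumerate}
\item \emph{Estimate.} Let $\hat a_i=(A_i(s)+1)/(s+1)$. If $s=0$ or $\|\hat a-b\|_\infty>\xi/2$, then \emph{reset}: put $b=\hat a$, recompute the parameters and $\pi$, and start a new tracker.
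\item \emph{Choose a plan.} If $L_{\Alg}(s)<\theta s$ and at least $H$ unit packets are pending, the round is \emph{cautious}, and its plan consists of $H$ unit packets. Otherwise it is \emph{ordinary}, and its plan is $\pi(w)$ for the tracker's position $w$.
\item \emph{Transmit.} Go through the plan while the round lasts. For each entry, send a packet of that class if one is pending, and otherwise \emph{skip} the entry. When the plan is exhausted, send arbitrary pending packets.
\item \emph{Record.} A cautious round, or one of length below $1$, is one piece labelled $\bot$. For any other round, let $d$ be the largest element of $D$ not exceeding its length. The first $d$ time units form a piece labelled by the outcome $(z,d)$ that the plan allows. The remainder is a piece labelled $\bot$. Give the pieces to the tracker in order.
\end{enumerate}
Every plan allows $\bot$, so all moves of the tracker are consistent with $\pi$. Thus (\ref{eq:safe}) always holds.

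\paragraph{Algorithm analysis:}
Fix a pattern with loads $a$ and any error pattern. There are only finitely many resets. Otherwise their times would tend to infinity, so the successive estimates would converge to $a$. Yet consecutive estimates differ by more than $\xi/2$, and $\xi$ is a positive continuous function of $b$.

From now on, $b$, the parameters, the profile $\omega$ and all rounds refer to the period after the last reset. Since $\hat a\to a$, we have $\|a-b\|_\infty\le\xi/2$, so (\ref{eq:close}) holds.

Let $t$ be the end of a round, and put $L=L_{\Alg}(t)$. Let $Z$ be the work delivered in cautious rounds by time $t$. Let $t'\le t$ be the end of the last ordinary round, or the time of the last reset if there is none.

\begin{lemma}\label{l:opt}
$L_{\OPT}(t)\le G(\omega,t')+(k+1)\xi t'+(1/\kappa+\xi)Z+O(1)$.
\end{lemma}
\begin{proof}
Take an optimal schedule, and discard the $O(1)$ work started before the last reset. For each round $[s,s']$ of length at least $H$, also discard the packets whose transmissions meet $[s+H,s']$. Their work is at most $3\ell_k\le\xi H$. At most $t'/H$ such rounds are ordinary and at most $Z/H$ are cautious, so the loss is at most $\xi(t'+Z)$.

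Shorter rounds end with errors. Every remaining packet therefore lies within the first $H$ time units of a single round. In a cautious round of length $x$ the algorithm delivers $\lfloor x\rfloor$. By (\ref{eq:floor}), the remaining work in cautious rounds is at most $Z/\kappa$.

In an ordinary round recorded with $(z,d)$, the remaining packets form a bundle $y$ with $|y|\le d$, by the maximality of $d$. Spread it evenly over the piece labelled $(z,d)$. This gives a $G$-admissible function with $U_i(s)\le A_i(s)+H$. By (\ref{eq:close}) and Lemma~\ref{l:stab}(a), its total is at most $G(\omega,t')+k\xi t'+O(1)$.
\end{proof}

\begin{lemma}\label{l:alg}
$F(\omega,t')+Z\le(1+\ep/3)L+k\xi t'+O(1)$, and $\theta t'\le L+O(1)$.
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the start of the last ordinary round before $t$ in which an entry of class $i$ was skipped. Let $Y_i$ be the sum of $z_i$ over the labels $(z,d)$ of the later rounds up to $t$. If there was no such skip, let $\sigma_i=0$ and sum over all rounds. By the definition of $F$,
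\[
F(\omega,t')\le\sum_i(b_i\sigma_i+H+Y_i).
\]
At the moment of that skip, all class-$i$ packets that arrived before $\sigma_i$ had been delivered. In each later round labelled $(z,d)$, the algorithm delivers class-$i$ work at least $z_i$, because skipping other entries only makes transmissions earlier. Together this accounts for class-$i$ work at least
\[
A_i(\sigma_i)+Y_i\ge b_i\sigma_i+Y_i-\xi t'-O(1).
\]
The unit packets of cautious rounds after $\sigma_1$ have not been counted yet. Cautious rounds before $\sigma_1$ deliver at most $\theta\sigma_1+H$ in total, by the test in Step 2. Therefore
\[
L\ge F(\omega,t')-k\xi t'+Z-\theta\sigma_1-O(1).
\]
Since $\xi\le b_1/2$, (\ref{eq:close}) gives $A_1(s)\ge b_1s/2-O(1)$ for all $s$. Together with $L\ge A_1(\sigma_1)$, this yields $\theta\sigma_1\le\ep L/3+O(1)$, and the first claim follows.

At the start $s$ of the last ordinary round, either $L_{\Alg}(s)\ge\theta s$ or fewer than $H$ unit packets are pending. In the latter case $L_{\Alg}(s)\ge A_1(s)-H\ge\theta s-O(1)$. This proves the second claim.
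\end{proof}

\begin{theorem}\label{t:main}
Fix any finite set of lengths and $\ep\in(0,1)$. For every positive load vector $a$, every arrival pattern with loads $a$ and every error pattern, Window satisfies
\[
\liminf_{t\to\infty}T_{\Alg}(t)\ge\frac{T^*(a)}{1+\ep}.
\]
In particular, its relative throughput under Poisson arrivals is at least $T^*(a)/(1+\ep)$. Moreover,
\[
\frac{V(a)}{1+\ep}\le T^*(a)\le V(a),
\]
and $V(a)$ is computable when the lengths, the loads and $\ep$ are rational.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:track} to both $F$ and $G$ at time $t'$, and use (\ref{eq:safe}) and $V\le1$. This gives
\[
VG(\omega,t')\le F(\omega,t')+(2k+4)\xi t'+O(1).
\]
Since $V\le\kappa$ and $Z\le L$, Lemmas~\ref{l:opt} and~\ref{l:alg} yield
\begin{align*}
VL_{\OPT}(t)&\le F(\omega,t')+Z+(3k+5)\xi t'+\xi L+O(1)\\
&\le(1+\ep/3)L+(4k+5)\xi t'+\xi L+O(1)\\
&\le(1+\ep)L+O(1).
\end{align*}
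The last step uses $(4k+5)\xi=\ep\theta/3$ and $\xi\le\ep/3$. Rounds have bounded length, so the inequality extends to all times $t$. The final estimate satisfies $\|a-b\|_\infty<\xi$, so $V=V(b)\ge T^*(a)$ by Theorem~\ref{t:game}. This proves the guarantee for Window.

The same analysis applies if $b=a$ is fixed from the start and never reset. It gives $T^*(a)\ge V(a)/(1+\ep)$, while Theorem~\ref{t:game} gives $T^*(a)\le V(a)$. For rational data the scores come from finitely many rational linear programs, and the ranks from a finite iteration.
\end{proof}

\section{Conclusions}

Under Poisson arrivals and adversarial errors with instantaneous feedback, the optimal relative throughput for two packet lengths is given by (\ref{eq:two}). For any finite set of lengths, it can be achieved within a factor $1+\ep$ without knowing the rates, randomizing or idling. The algorithms use no property of the Poisson process other than the existence of long-run loads.

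Several questions remain. We have no closed form for general lengths and loads, and our game has size exponential in a power of $1/\ep$, so an efficient method would be of interest. We do not know whether one algorithm can attain $T^*(a)$ exactly for all $a$ when $k\ge3$. Finally, for two lengths SL-Batch is optimal in both arrival models at once. It is open whether this is possible for every set of lengths.

\end{document}
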